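\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ud{\mathrm{d}}

\begin{document}

\title{Attaining a Distribution before Ruin\\ by Symmetric Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jin and Sturm that characterizes the distributions attainable by stopping a one-dimensional diffusion no later than ruin. The proof repeats a single rule: wait until the scaled price has moved, up or down, by the current gap between the integrated distribution functions of the target and of the stopped price. The gap stays nonnegative because it is $1$-Lipschitz, and one application of Fubini's theorem shows that it closes in the limit. The target is never decomposed or approximated in advance, and no embedding theorem is quoted. Atoms, mass at the ruin level and a negative scaled mean need no separate treatment.
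\end{abstract}

\section{Introduction}\label{sec:intro}

We study an investor who holds an asset that can default and who wants the sale price to have a prescribed distribution. Describing preferences by such a target is the \textit{distribution builder} approach of Sharpe, Goldstein and Blythe \cite{SGB00}. Carr and Sturm \cite{CS26} applied it to the timing of a sale, and Jin and Sturm \cite{JS26} added default by absorbing the price, a diffusion with scale function $S$, at zero. Their main theorem \cite[Theorem~3]{JS26} answers the following question.
\begin{itemize}
\item[\textbf{A.}] Which laws can the absorbed price have at a finite stopping time?
\end{itemize}
The mean of $S$ under the target must not exceed the initial value of $S$, the two must be equal if $S$ is bounded above, and there is no other restriction.

This is a Skorokhod embedding problem; see Ob\l\'oj \cite{Obl04} for a survey. The proof in \cite{JS26} starts from the embedding theorem for diffusions of Pedersen and Peskir \cite{PP01} and Cox and Hobson \cite{CH04}, which builds on Az\'ema and Yor \cite{AY79}. It compares the Az\'ema--Yor time with the time of ruin and then treats three cases, the last by restarting the diffusion. The criterion can also be read off from the results for absorbed diffusions in \cite[Theorem~3]{Hob15} and \cite[Propositions~2 and~3]{AHS15}. In all these arguments the substance lies in an embedding of centered laws. The most elementary such embeddings known to us are those of Dubins \cite{Dub68}, Hall \cite{Hal68}, and Chacon and Walsh \cite{CW76}. Each first represents the target through simpler objects: a tree of conditional laws, mixtures of two-point laws, or a sequence of lines supporting its potential.

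Our proof needs no such representation. Let $X$ be the absorbed price in natural scale, with ruin at $0$, and let $\nu$ be the target in that scale. Starting from $T_0=0$, put
\begin{align*}
g_n(k)&=\E[X_{T_n}\wedge k]-\int (y\wedge k)\,\nu(\ud y),\\
T_{n+1}&=\inf\bigl\{t\geq T_n:\ |X_t-X_{T_n}|=g_n(X_{T_n})\bigr\}.
\end{align*}
Under the conditions of the theorem, $\lim_n T_n$ attains the target. The verification consists of one inequality and one identity.

The closest earlier argument is that of Chacon and Walsh, extended in \cite{Cha77,Cox08}. From it we take the idea of following a potential along successive exit times; $g_n$ is a difference of two potentials. Continuing a process for as long as its potential dominates that of the target also underlies the work of Rost \cite{Ros71} and of Baxter and Chacon \cite{BC74}. Symmetric steps of state-dependent size are familiar from Muller's walk on spheres \cite{Mul56}. The identity we use is the classical energy formula for the $L^2$ distance of two distribution functions (see \cite{SR13}), applied as in the energy proof of the domination principle. Our contribution, which we have not found in the literature, is to take \textit{the gap itself as the step size}, and the resulting proof.

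Section~\ref{sec:embed} sets up the model, proves the theorem and compares the proof with earlier ones. Section~\ref{sec:ex} illustrates the rule, and Section~\ref{sec:conc} concludes. The appendix recalls the proofs of the two textbook facts about diffusions that we use.

\section{Embedding before ruin by symmetric steps}\label{sec:embed}

The setting is that of \cite{JS26}. The filtered probability space $\bigl(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\P\bigr)$ satisfies the usual conditions and carries a Brownian motion $B$. On an interval $I=(\ell,\rho)$ with $-\infty\leq\ell<0<r_0<\rho\leq\infty$, the price $R$ is a non-explosive solution of
\[
\ud R_t=a(R_t)\,\ud t+\sigma(R_t)\,\ud B_t,\qquad R_0=r_0.
\]
Here $a$ and $\sigma$ are Borel functions, $\sigma^2>0$, and $1/\sigma^2$ and $|a|/\sigma^2$ are locally integrable on $I$. The ruin time, the ruined process and the scale function are
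\begin{gather*}
\tau_0:=\inf\{t\geq0:R_t\leq0\},\qquad \bar R_t:=R_{t\wedge\tau_0},\\
S(x):=\int_{r_0}^x\exp\biggl\{-2\int_{r_0}^u\frac{a(r)}{\sigma^2(r)}\,\ud r\biggr\}\,\ud u .
\end{gather*}
Throughout, $\mu$ is a probability measure on $[0,\rho)$ with $\int|S|\,\ud\mu<\infty$, and $m^\mu:=\int S\,\ud\mu$ is its scaled mean. We call $\mu$ \textit{attainable} if $\bar R_\tau\sim\mu$ for some almost surely finite stopping time $\tau$.

We use only two properties of the diffusion (see \cite[Section~5.5]{KS91} or Appendix~\ref{app}):
\begin{itemize}
\item[(D1)] $S(R)$ is a continuous local martingale;
\item[(D2)] almost surely, $R$ leaves every compact subinterval of $I$.
\end{itemize}
Pass to natural scale by setting
\[
X_t:=S(\bar R_t)-S(0),\qquad x_0:=X_0=-S(0),\qquad L:=S(\rho)-S(0)\in(x_0,\infty],
\]
where $S(\rho):=\lim_{x\uparrow\rho}S(x)$. Let $\nu$ be the image of $\mu$ under the increasing bijection $S-S(0):[0,\rho)\to[0,L)$. It has mean $x_0+m^\mu$, and for finite $\tau$ we have $\bar R_\tau\sim\mu$ if and only if $X_\tau\sim\nu$. Below, stopping times may be infinite, $\inf\emptyset=\infty$, and relations between random variables hold almost surely.

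\begin{lemma}\label{lem:X}
The process $X$ has a finite limit $X_\infty$, so that its paths are continuous on $[0,\infty]$. We have $X_{\tau_0}=0$ on $\{\tau_0<\infty\}$ and $X_{\tau_0}=L$ on $\{\tau_0=\infty\}$; in particular, the latter event is null if $L=\infty$. Every stopping time $T$ satisfies $\E[X_T]\leq x_0$, with equality if $L<\infty$.
\end{lemma}

\begin{proof}
By (D1), $X$ is a nonnegative local martingale. It is therefore a supermartingale, and a bounded martingale if $L<\infty$. This gives the limit and, by optional stopping, the last assertion. On $\{\tau_0=\infty\}$ the path of $R$ stays in $(0,\rho)$, so (D2) forces $\limsup_{t\to\infty}R_t=\rho$, whence $X_\infty=L$.
\end{proof}

For a stopping time $T$, let $d_T(y):=\P(X_T>y)-\nu\bigl((y,\infty)\bigr)$ and define the \textit{gap}
\begin{equation}\label{eq:gap}
g_T(k):=\int_0^k d_T(y)\,\ud y=\E[X_T\wedge k]-\int(y\wedge k)\,\nu(\ud y),\qquad k\geq0 .
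\end{equation}
Since $|d_T|\leq1$, the gap is $1$-Lipschitz. For any law $\lambda$ on $[0,\infty)$ with finite mean, Fubini's theorem gives $\int g_T\,\ud\lambda=\int_0^\infty d_T(y)\,\lambda\bigl((y,\infty)\bigr)\,\ud y$. Applying this to the law of $X_T$ and to $\nu$, and subtracting, we get
\begin{equation}\label{eq:energy}
\int_0^\infty d_T(y)^2\,\ud y=\E\bigl[g_T(X_T)\bigr]-\int g_T\,\ud\nu .
\end{equation}

Call $T$ \textit{admissible} if $T\leq\tau_0$, $g_T\geq0$ and, in case $L<\infty$, $g_T(L)=0$. The key observation is that a step of the size of the gap preserves admissibility.

\begin{proposition}\label{prop:step}
If $T$ is admissible, then so is the stopping time
\[
T':=\inf\bigl\{t\geq T:\ |X_t-X_T|=g_T(X_T)\bigr\}.
\]
Moreover, $|X_{T'}-X_T|=g_T(X_T)$ and $g_{T'}\leq g_T$.
\end{proposition}

\begin{proof}
Write $\varepsilon:=g_T(X_T)$. As $g_T$ is $1$-Lipschitz and vanishes at $0$, and at $L$ if $L<\infty$, we have $0\leq X_T-\varepsilon\leq X_T+\varepsilon\leq L$. Since $X_{\tau_0}\in\{0,L\}$, continuity on $[T,\tau_0]$ gives $T'\leq\tau_0$ and $X_{T'}=X_T\pm\varepsilon$.

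By \eqref{eq:gap} and Lemma~\ref{lem:X} we have $\varepsilon\leq x_0$, so the local martingale $X_{t\wedge T'}-X_{t\wedge T}$ is bounded. Hence $\E[X_{T'}-X_T\,|\,\mathcal F_T]=0$, that is, given $\mathcal F_T$ the two signs are equally likely. For real $x,k$ and $e\geq0$,
\[
(x\wedge k)-\frac{\bigl((x-e)\wedge k\bigr)+\bigl((x+e)\wedge k\bigr)}{2}=\frac12\bigl(e-|x-k|\bigr)^+ .
\]
Taking $x=X_T$ and $e=\varepsilon$, and using the Lipschitz property once more, we find for every $k\geq0$
\begin{equation}\label{eq:step}
0\leq g_T(k)-g_{T'}(k)=\frac12\,\E\Bigl[\bigl(g_T(X_T)-|X_T-k|\bigr)^+\Bigr]\leq\frac12\,g_T(k).
\end{equation}
Thus $0\leq g_{T'}\leq g_T$, and $T'$ is admissible.
\end{proof}

We can now answer Question~\textbf{A}.

\begin{theorem}[{\cite[Theorem~3]{JS26}}]\label{thm:main}
The measure $\mu$ is attainable for $\bar R$ if and only if
\[
m^\mu=0,\qquad\text{or}\qquad m^\mu<0\ \text{ and }\ S(\rho)=\infty .
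\]
\end{theorem}

\begin{proof}
If $\bar R_\tau\sim\mu$, then $x_0+m^\mu=\E[X_\tau]$. By Lemma~\ref{lem:X}, $m^\mu\leq0$, with equality if $S(\rho)<\infty$.

Conversely, suppose that the condition holds. Then $T_0:=0$ is admissible: the integral $\int(y\wedge k)\,\nu(\ud y)$ exceeds neither $k$ nor $x_0$, and $g_{T_0}(L)=-m^\mu=0$ if $L<\infty$. By Proposition~\ref{prop:step}, the times $T_{n+1}:=T_n'$ are admissible and increase to a stopping time $\tau\leq\tau_0$. We have $X_{T_n}\to X_\tau<\infty$, so bounded convergence in \eqref{eq:gap} gives $g_{T_n}\downarrow g_\tau\geq0$. Consequently,
\[
g_\tau(X_\tau)=\lim_{n\to\infty}g_\tau(X_{T_n})\leq\lim_{n\to\infty}g_{T_n}(X_{T_n})=\lim_{n\to\infty}|X_{T_{n+1}}-X_{T_n}|=0 .
\]
The right-hand side of \eqref{eq:energy} is therefore nonpositive for $T=\tau$. So the right-continuous function $d_\tau$ vanishes, which means that $X_\tau\sim\nu$.

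Finally, on $\{\tau=\infty\}$ we have $\tau_0=\infty$ and hence $X_\tau=L$. This event is null because $\nu\bigl([0,L)\bigr)=1$. Thus $\tau$ is finite and $\bar R_\tau\sim\mu$.
\end{proof}

\begin{remark}\label{rem:comp}
Compared with \cite{JS26}, the proof dispenses with the Az\'ema--Yor theorem and its transfer to diffusions, the comparison of barriers with ruin, the strong Markov property, and the division into cases. One could also shorten the argument of \cite{JS26} by inserting one of the elementary embeddings. We list what each would require, following the accounts in \cite[Section~3]{Obl04} and \cite{Cox08}.
\begin{itemize}
\item[(i)] \textit{Dubins.} One runs the process to the mean of $\nu$ and splits $\nu$ recursively into conditional laws. One then identifies the law at each generation and proves that these laws converge to $\nu$.
\item[(ii)] \textit{Hall.} One runs the process to the mean, splits $\nu$ there, and writes each part as a mixture of two-point laws. Since $\mathcal F_0$ may be trivial, the mixtures must be sampled from the path. This takes an exit time with a continuous law and a measurable map that turns it into a prescribed law on $\R^2$.
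\item[(iii)] \textit{Chacon and Walsh.} One uses concavity to write the potential of $\nu$ as an infimum of countably many affine functions. Each is intersected with the current potential to obtain an interval, and one shows that leaving this interval replaces the potential by its chord.
\end{itemize}
None of these constructions occurs above; their place is taken by \eqref{eq:energy} and \eqref{eq:step}. Like (i) and (iii), and unlike (ii), our stopping time is in general a limit of infinitely many exit times.
\end{remark}

\begin{remark}\label{rem:later}
The iteration can be started from any admissible $T$, with no change in the proof. Conversely, if $\mu$ is attained at some $\tau\geq T$, where $T\leq\tau_0$, then $T$ is admissible, because $X\wedge k$ is a bounded supermartingale, and a martingale for $k=L<\infty$. So an investor who has held the asset until $T$ can still attain $\mu$ exactly when $T$ is admissible. The same lines thus prove, in this setting, the potential criterion for general initial laws that goes back to \cite{Ros71,Cha77}.
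\end{remark}

\section{Examples}\label{sec:ex}

As in \cite[Section~4]{JS26}, take $R_t=B_t+2$. Then $X=\bar R$, $x_0=2$, $L=\infty$ and $\nu=\mu$.

\begin{example}
Let $\mu=\delta_z$ with $0\leq z<2$. The initial gap vanishes at $z$, hence so do all later gaps, and $g_{T_n}(x)\leq|x-z|$. By induction, no $T_n$ exceeds the first hitting time of $z$. Since $X_\tau=z$, the limit $\tau$ equals this hitting time. The passage to a lower level, which is a separate stage in \cite{JS26}, is here produced by the rule itself.
\end{example}

\begin{example}
The target $\mu=\frac13(\delta_0+\delta_1+\delta_2)$ has $m^\mu=-1$ and an atom at the ruin level. Its gap is
\[
g_T(k)=\E[X_T\wedge k]-\tfrac13\bigl((k\wedge1)+(k\wedge2)\bigr).
\]
As $g_{T_0}(2)=1$, the investor first waits for the price to reach $1$ or $3$. The next step sizes are $g_{T_1}(1)=\frac13$ and $g_{T_1}(3)=1$, so $X_{T_2}$ is uniform on $\{\frac23,\frac43,2,4\}$. In general $X_{T_n}$ is uniform on a list of $2^n$ points, counted with multiplicity, and the expectation in the next gap is a finite average.
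\end{example}

\section{Conclusion}\label{sec:conc}

The conditions of the attainability theorem say that the initial gap is nonnegative and vanishes at the finite endpoints of the scaled state space. Stepping by the gap preserves these properties and cannot carry the price past ruin. Because the scaled price converges, the steps shrink to zero, and this forces the limiting law to be the target. The resulting selling rule depends only on the observed price path, and the diffusion enters the proof only through Lemma~\ref{lem:X}.

\appendix
\section{Proof of (D1) and (D2)}\label{app}

We recall the standard argument from \cite[Section~5.5]{KS91}. Put
\[
v(x):=\int_{r_0}^xS'(y)\int_{r_0}^y\frac{2\,\ud z}{S'(z)\sigma^2(z)}\,\ud y,\qquad x\in I .
\]
By the assumptions on $a$ and $\sigma$, the functions $S$ and $v$ have locally absolutely continuous derivatives, and almost everywhere
\[
\tfrac12\sigma^2S''+aS'=0,\qquad \tfrac12\sigma^2v''+av'=1 .
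\]
It\^o's formula holds for such functions \cite[Section~3.7]{KS91}. It shows that $S(R_t)$ and $v(R_t)-t$ are continuous local martingales, which proves (D1).

Let $H$ be the exit time of $R$ from a compact interval $K\subset I$ containing $r_0$, and let $\eta_n\uparrow\infty$ be bounded stopping times that localize $v(R_t)-t$. Then
\[
\E[H\wedge\eta_n]=\E\bigl[v(R_{H\wedge\eta_n})\bigr]\leq\max_Kv ,
\]
so $\E[H]<\infty$. Exhausting $I$ by countably many such intervals proves (D2). \qed

\end{document}
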